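# Asynchronous Block Coordinate Descent Under the Regularity Condition Alone: Exact Convergence Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent converges linearly under the Regularity Condition $\mathrm{RC}(\alpha,\beta)$, even if the gradient is not Lipschitz. We ask whether asynchronous block coordinate descent inherits this property. The answer depends on one number $R\in[1,\sqrt n]$, which measures how well the point that is read predicts which of the $n$ processors will use it. Let $\rho=\sqrt{1-4/(\alpha\beta)}$. If $\rho R<1$, every small stepsize gives linear convergence on the whole class. If $\rho R>1$, every small stepsize gives exponential divergence on some smooth member of the class. We find $R=1$ for independent sampling without delays, $R\to2$ for random reshuffling, $R\sim2^{-1/4}\Gamma(3/4)\,n^{1/4}$ for processors with exponential computing times, and $R=\sqrt n$ for cyclic updates. We also show that when $\rho^2>k/n$, no deterministic method that evaluates at most $k$ blocks of the gradient at any one point can guarantee progress.

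## I. Introduction

In asynchronous block coordinate descent (BCD), each processor updates one block of the decision variable using its own, possibly outdated, copy of the other blocks [2]. Different blocks of the gradient are therefore evaluated at different points. The usual analysis treats these points as nearly equal, which is justified when the gradient is Lipschitz.

This paper studies objectives that satisfy the Regularity Condition (RC), which was introduced for phase retrieval in [3]. RC compares the gradient at a point with the direction to the minimizer, and it says nothing about how the gradients at two nearby points are related. It nevertheless gives linear convergence of gradient descent, with a stepsize and rate that depend only on its two constants. Conditions of this kind are attractive partly because their constants can be much better than a Lipschitz constant [4].

Yazdani and Hale [1] showed that asynchronous BCD converges linearly on RC functions. Their proof passes through the Polyak-Łojasiewicz (PL) inequality. It adds the hypothesis that the gradient is $L$-Lipschitz, and its stepsize shrinks as $L$ grows. We ask whether asynchrony really requires this hypothesis, and if so, for which schedules.

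Lipschitz constants also underlie the asynchronous analyses in [5], [6], the lower bounds in [7], and the studies of cyclic, reshuffled and Markovian orders in [8]–[11]. In that setting the update order affects the rate, but sufficiently small stepsizes converge. Without a Lipschitz gradient, two positive arguments are available. The first treats independently sampled blocks through Euclidean quasi-contractions [12]. Related arguments appear in [13], and in [14] for delays that are independent of the block, an assumption that fails when processors own their blocks [5]. The second treats contractions in a block-maximum norm [2]. We are not aware of earlier work that determines the threshold for the schedules between these extremes.

***Contributions:***

- For a broad class of deterministic and random schedules, including those with block-dependent delays, we find the exact value of $\alpha\beta$ that separates linear convergence from exponential divergence at small stepsizes (Theorem 1).
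- We evaluate this threshold for the standard schedules. It is infinite for independent sampling and tends to $16/3$ for random reshuffling. For exponential computing times it is $4+\Theta(n^{-1/2})$, with a constant that comes from the birthday problem (Theorem 4).
- The worst threshold, $4n/(n-1)$, is already attained by delay-free cyclic updates on strongly convex functions with Lipschitz gradients, for every stepsize (Theorem 2). Above it, the stepsize in [1, Theorem 2] cannot be made independent of $L$. We also find how many processors must evaluate at a common point for any deterministic method to succeed (Theorem 3).

Section II sets up the model and Section III states the convergence results. Section IV computes the thresholds of particular schedules, and Section V concludes. The longer proofs are in the Appendix.

## II. Background and Asynchronous Algorithm

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and norms are Euclidean.

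### A. Optimization Problem

We minimize a continuously differentiable $f:\mathbb R^m\to\mathbb R$. The variable is $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^{m_i}$, and $\nabla_if$ is the corresponding block of the gradient. We use RC in the global form of [1].

**Definition 1.** The function $f$ is $\mathrm{RC}(\alpha,\beta)$, where $\alpha,\beta>0$, if it has a minimizer $x^*$ such that, for all $z$,
$$\langle\nabla f(z),z-x^*\rangle\ge\tfrac1\alpha\|\nabla f(z)\|^2+\tfrac1\beta\|z-x^*\|^2 .$$

Completing the square shows that $\alpha\beta\ge4$ and that RC is equivalent to
$$\Big\|\tfrac2\alpha\nabla f(z)-(z-x^*)\Big\|\le\rho\,\|z-x^*\|,\qquad\rho:=\sqrt{1-\tfrac4{\alpha\beta}} .\tag{1}$$
Thus gradient descent with stepsize $2/\alpha$ contracts the error by the factor $\rho<1$.

RC also gives $\|z-x^*\|/\beta\le\|\nabla f(z)\|\le\alpha\|z-x^*\|$. Hence $f(z)-f(x^*)\le\frac\alpha2\|z-x^*\|^2\le\frac{\alpha\beta^2}2\|\nabla f(z)\|^2$. All of our counterexamples therefore satisfy the PL inequality with the fixed constant $1/(\alpha\beta^2)$.

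### B. Asynchronous Parallel Block Coordinate Descent

In the algorithm of [1], [2], processor $i$ keeps a local copy $x^i$ and, at certain times, replaces $x^i_i$ by $x^i_i-\gamma\nabla_if(x^i)$. The other blocks of $x^i$ are values received earlier from their owners. All copies start at the same point. An execution is *partially asynchronous with bound $B$* if each processor updates at least once in any $B$ consecutive times, using values that are fewer than $B$ time units old.

Each update creates a new *version* of a block. Two updates *share a read* if they are computed from the same version of every block. Group the updates that share a read. List the groups so that each read contains only outputs of earlier groups, for instance by time of first use. A processor always holds its own latest version, so it occurs at most once in a group, and its updates stay in order. The execution then has the following form, in which each block runs through the same values as before. Indexing by reads is borrowed from [15], [16].

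**Algorithm 1.** At step $t=0,1,\dots$, the schedule supplies a nonempty set $S_t\subseteq[n]$ and times $\tau_j(t)\in\{0,\dots,t\}$, with $\tau_i(t)=t$ for $i\in S_t$. Set
$$y_j(t)=x_j(\tau_j(t)),\qquad x_i(t+1)=\begin{cases}x_i(t)-\gamma\nabla_if(y(t)),&i\in S_t,\\ x_i(t),&i\notin S_t.\end{cases}$$

The schedule may be random, with a law that does not depend on $f$, $\gamma$ or $x(0)$. We write $\mathcal F_t$ for the $\sigma$-field generated by the schedule before step $t$.

### C. Views and Forecasts

We record the causal past of each read, in the sense of [17].

**Definition 2.** The initial version of each block has the label $\varnothing$. The *view* $w_t$ is the $n$-tuple of labels of the versions in $y(t)$. Each version created at step $t$ has the label $w_t$. The *forecast* $p(t)\in[0,1]^n$ is
$$p_i(t)=\mathbb P(i\in S_t\mid w_t).$$

A version of block $i$ is computed from a read that contains the preceding version of block $i$. By induction, $w_t$ determines how many updates of each block $y(t)$ contains. For the same reason, once $f$, $\gamma$ and $x(0)$ are fixed, $y(t)$ is a function of $w_t$. Since $S_t$ is nonempty, $\sum_ip_i(t)\ge1$.

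**Assumption 1.**

1. There is an integer $N\ge1$ such that $y_j(t)$ misses at most the last $N$ updates contained in $x_j(t)$, for all $j$ and $t$.
2. The finite sets $\mathcal W_t$ of possible values of $w_t$ are pairwise disjoint.
3. There is a probability measure $\nu$ on pairs $(S,p)$ such that, for every continuous $\varphi$,
$$\mathbb E\Big[\frac1K\sum_{s=t}^{t+K-1}\varphi(S_s,p(s))\,\Big|\,\mathcal F_t\Big]\longrightarrow\int\varphi\,d\nu\quad\text{as }K\to\infty,$$
uniformly in $t$ and in the past. Moreover, $d_i:=\nu(i\in S)>0$ for every $i$.

Every eventually periodic, partially asynchronous execution satisfies Assumption 1. Indeed, its reads miss boundedly many updates, different steps read different tuples of versions, and $p(t)$ is the indicator of the eventually periodic set $S_t$. Section IV gives random examples, including one with unbounded delays.

The definition of the forecast gives $\mathbb E[\mathbf 1_{i\in S_s}\varphi(p(s))]=\mathbb E[p_i(s)\varphi(p(s))]$. Averaging over $s$ yields
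$$\int\mathbf 1_{i\in S}\,\varphi(p)\,d\nu=\int p_i\,\varphi(p)\,d\nu\tag{2}$$
for continuous $\varphi$. In particular, $d_i=\int p_i\,d\nu$.

**Definition 3.** The *predictability* of the schedule is
$$R=\max_{v\in\mathbb R^n,\ \|v\|=1}\sigma(v),\qquad\sigma(v)=\int\Big(\sum_{i=1}^n\frac{p_i^2v_i^2}{d_i^2}\Big)^{1/2}d\nu .$$

Jensen's inequality gives $\sigma(v)\ge\|v\|$, and the bound $\|\cdot\|\le\|\cdot\|_1$ gives $\sigma(v)\le\|v\|_1$. Hence $1\le R\le\sqrt n$.

## III. Convergence Analysis

### A. The Threshold of a Given Schedule

**Theorem 1.** *Let Assumption 1 hold and suppose $\rho R\ne1$. There are constants $\gamma_0,c,C>0$, depending only on $\alpha$, $\beta$ and the law of the schedule, such that the following holds for every $\gamma\in(0,\gamma_0)$.*

*(a) If $\rho R<1$, then for every $\mathrm{RC}(\alpha,\beta)$ function, every $x(0)$ and every $t$,*
$$\mathbb E\|x(t)-x^*\|^2+\mathbb E\|y(t)-x^*\|^2\le Ce^{-c\gamma t}\|x(0)-x^*\|^2 .$$

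*(b) If $\rho R>1$, then for every $\delta>0$ there are an $\mathrm{RC}(\alpha,\beta)$ function $f\in C^\infty$ and a point $x(0)$ such that, with probability at least $1-\delta$,*
$$\liminf_{t\to\infty}\frac1t\log\min\{\|x(t)-x^*\|,\|y(t)-x^*\|\}\ge c\gamma .$$

*Proof:* See the Appendix. ∎

In terms of the RC constants, $\rho R<1$ means
$$\alpha\beta<4+\frac4{R^2-1},\tag{3}$$
with no restriction when $R=1$.

To see where $R$ comes from, regard (1) as allowing the scaled gradient an error of norm $\rho\|z-x^*\|$ at each point $z$. Only the error in the blocks that are used has any effect. If the position of $z$ reveals which blocks these will be, the function can put the whole error there. The view is all that a position can reveal, and the function in part (b) recovers all of it. That function is fixed before the schedule is drawn.

For any finite horizon, the same construction gives a function with a Lipschitz gradient that produces the same growth up to that horizon. So when $\rho R>1$, the bound in (a) cannot hold on such functions with constants independent of $L$.

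### B. The Threshold Over All Schedules

The largest possible predictability, $\sqrt n$, corresponds to $\alpha\beta=4n/(n-1)$. Here both halves of Theorem 1 can be strengthened. Part (a) below is the classical block-maximum argument of [2], and part (b) shows that it is sharp.

**Theorem 2.** *(a) Suppose $\alpha\beta<4n/(n-1)$ and $0<h:=\alpha\gamma/2<2/(1+\rho\sqrt n)$. Then $q:=|1-h|+h\rho\sqrt n<1$. On every $\mathrm{RC}(\alpha,\beta)$ function, every partially asynchronous execution with bound $B$ satisfies, in its original clock,*
$$\max_i\|x_i^i(t)-x_i^*\|\le q^{\lfloor t/(2B)\rfloor}\max_i\|x_i^i(0)-x_i^*\| .$$

*(b) Suppose $\alpha\beta>4n/(n-1)$. For every $\gamma>0$ there are a strongly convex $\mathrm{RC}(\alpha,\beta)$ function with a Lipschitz gradient, a point $x(0)\ne x^*$ and a number $r>1$ such that cyclic updates without delay give $\|x(t)-x^*\|=r^t\|x(0)-x^*\|$ for all $t$.*

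*Proof:* See the Appendix. ∎

### C. The Threshold Over All Deterministic Methods

Momentum, memory and adaptive stepsizes do not remove the obstruction. Define a *$k$-block method* to be any deterministic procedure that knows $\alpha$ and $\beta$ and accesses $f$ only by asking for $\nabla_if(z)$ at pairs $(i,z)$ of its choice. Its one restriction is that, whatever answers it receives, it never asks for more than $k$ different blocks at the same point.

**Theorem 3.** *Let $1\le k<n$.*

*(a) If $\alpha\beta<4n/(n-k)$, some $k$-block method converges linearly on every $\mathrm{RC}(\alpha,\beta)$ function.*

*(b) If $\alpha\beta>4n/(n-k)$, then for every $k$-block method and every $T$ there is an $\mathrm{RC}(\alpha,\beta)$ function, with a Lipschitz gradient and $\|x^*\|=1$, for which the output after $T$ queries is at distance at least $1$ from $x^*$.*

*Proof:* See the Appendix. ∎

Thus a deterministic guarantee under RC alone requires at least a fraction $\rho^2$ of the processors to evaluate their blocks at exactly the same point.

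## IV. Case Study

We now compute $R$ for the schedules in common use.

*Periodic schedules.* Suppose the processors form $g$ fixed groups, and each read is shared by exactly the members of one group. Then $\sigma(v)=\sum_G\|v_G\|$, where $G$ ranges over the groups, so $R=\sqrt g$. The speeds of the groups and the lengths of the delays play no role. In particular, $R=\sqrt n$ for cyclic updates, and for every periodic execution in which no two processors share a read.

For random schedules we use the following formula.

**Lemma 1.** *Suppose that, under $\nu$, the forecast $p$ is the uniform distribution on a random set $A$, and that $\nu(i\in A\mid|A|=k)=k/n$ for all $i$ and all possible $k$. Then $R=\int\sqrt{n/|A|}\,d\nu$.*

*Proof:* Here $d_i=1/n$ and $\sigma(v)=\int(n/|A|)\|v_A\|\,d\nu$. For a unit vector $v$, the conditional mean of $\|v_A\|^2$ given $|A|=k$ is $k/n$. Jensen's inequality gives the upper bound, and $v=(1,\dots,1)/\sqrt n$ attains it. ∎

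*Random orders without delay.* If $y(t)=x(t)$, the most deeply nested label in $w_t$ is $w_{t-1}$, and it occupies exactly the positions in $S_{t-1}$. So $w_t$ determines $t$ and $S_0,\dots,S_{t-1}$, and $p_i(t)=\mathbb P(i\in S_t\mid\mathcal F_t)$. In the next three examples, Assumption 1.3 follows from the ergodic theorem for finite irreducible Markov chains.

- If the sets $S_t$ are independent and identically distributed, with every block having positive probability, then $p=d$ and $R=1$. This agrees with [12].
- Under random reshuffling, each epoch follows a fresh uniform permutation. The set $A$ consists of the blocks not yet updated in the epoch, so $|A|$ is uniform on $[n]$ and $R=n^{-1/2}\sum_{k=1}^nk^{-1/2}$. This is less than $2$ and tends to $2$. Hence (3) holds for every $n$ if and only if $\alpha\beta\le16/3$.
- If the active block follows a simple random walk on a connected $\Delta$-regular graph, then $A$ is the neighborhood of the previous block and $R=\sqrt{n/\Delta}$.

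*Exponential computing times.* Suppose each processor repeatedly reads the whole current state, computes for an exponential time, and then writes its block. The computing times are independent and have a common mean. The processors $i_1,i_2,\dots$ that finish successively are then independent and uniform on $[n]$.

In Algorithm 1, step $0$ is the common initial read, so $S_0=[n]$. Step $t\ge1$ is the read taken by $i_t$ just after the $t$-th write. Thus $S_t=\{i_t\}$, and $y(t)$ is the actual shared state after $t$ writes.

**Theorem 4.** *The schedule with exponential computing times satisfies Assumption 1, and*
$$R=\sum_{k=1}^n\sqrt{\frac kn}\,\prod_{l=1}^{k-1}\Big(1-\frac ln\Big)\ \sim\ 2^{-1/4}\,\Gamma(3/4)\,n^{1/4}\qquad(n\to\infty).$$

*Proof:* Each read misses at most one pending update per block, so $N=1$. The read $y(t)$ contains exactly $t$ updates, so $w_t$ determines $t$.

Fix $t\ge1$. If block $j$ has been written, its label in $w_t$ is $w_{\ell_j}$, where $\ell_j$ is the second-to-last step $s\le t$ with $j\in S_s$. Let $\ell$ be the largest $\ell_j$. The entries $i_{\ell+1},\dots,i_t$ are distinct, and if $\ell\ge1$ then $i_\ell$ occurs among them. They therefore form the longest repetition-free suffix of $i_1,\dots,i_t$. Let $A_t$ be the set of these entries.

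The view $w_t$ determines $\ell$ and $w_\ell$. It also determines $A_t$, which is the set of blocks having more updates in $y(t)$ than in $y(\ell)$. On the other hand, permuting $i_{\ell+1},\dots,i_t$ changes neither the indices $\ell_j$ nor the views $w_0,\dots,w_\ell$, so it leaves $w_t$ unchanged. All sequences $(i_1,\dots,i_t)$ are equally likely. Hence $p(t)$ is uniform on $A_t$.

For $t\ge n$, the pair $(S_t,p(t))$ is a fixed function of $i_{t-n+1},\dots,i_t$. This proves Assumption 1.3, with
$$\nu(|A|=k)=\frac kn\prod_{l=1}^{k-1}\Big(1-\frac ln\Big).$$
By symmetry Lemma 1 applies, and it gives the stated sum. The product is at most $e^{-k(k-1)/(2n)}$, and it tends to $e^{-u^2/2}$ when $k/\sqrt n\to u$. By dominated convergence,
$$n^{-1/4}R\to\int_0^\infty u^{1/2}e^{-u^2/2}\,du=2^{-1/4}\Gamma(3/4).\qquad∎$$

The writes in this model arrive in independent uniform order, which without delays would give $R=1$. The loss arises because a read narrows down the identity of its reader to about $\sqrt n$ candidates.

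The table lists the thresholds (3). Its last column evaluates them for $20$ processors, the number used in the experiments of [1].

| Schedule | $R$ for large $n$ | Critical $\alpha\beta$ for large $n$ | Critical $\alpha\beta$ at $n=20$ |
|---|---|---|---|
| Synchronous, or independent sampling | $1$ | $\infty$ | $\infty$ |
| Random reshuffling | $\to2$ | $\to16/3$ | $6.12$ |
| Exponential computing times | $\approx1.03\,n^{1/4}$ | $\approx4+3.77/\sqrt n$ | $5.06$ |
| Cyclic | $\sqrt n$ | $4+4/(n-1)$ | $4.21$ |

## V. Conclusions

Under RC alone, small-stepsize asynchronous BCD converges when $\rho R<1$ and can diverge when $\rho R>1$. The size of the delays affects the constants, while the threshold is set by what a read reveals about its user. We have not treated the boundary case $\rho R=1$. Outside the setting of Theorem 2, we have also not determined whether a large stepsize can improve the threshold of a particular schedule. A further question is whether random perturbation of the reads, which Theorem 3 does not cover, can replace synchronization.

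## VI. Appendix

Replace $f$ by $2f/\alpha$ and $\gamma$ by $h=\alpha\gamma/2$, which leaves the iterates unchanged. Except in the proof of Theorem 3, we also translate so that $x^*=0$. Then RC reads
$$\nabla f(z)=z-e(z),\qquad\|e(z)\|\le\rho\|z\| .\tag{4}$$
Conversely, (4) makes $f$ increase along rays from the origin, so the origin is its minimizer. We write $\underline d=\min_id_i$.

The first lemma adapts the local-perturbation interpolation of [4, Theorem 1] to infinite sets.

**Lemma 2.** *Let $\mathcal Y\subset\mathbb R^m\setminus\{0\}$ have finitely many points in each bounded set. For $y\in\mathcal Y$, let $e_y$ satisfy $\|e_y\|<\rho\|y\|$. Then some $f\in C^\infty$ satisfies (4) and has $\nabla f(y)=y-e_y$ for all $y\in\mathcal Y$. If $\mathcal Y$ is finite, $\nabla f$ is Lipschitz.*

*Proof:* Choose disjoint balls $U_y$ centered at the points $y$, of radius at most $1$, and numbers $\varepsilon_y>0$, such that $\rho\|z\|\ge\|e_y\|+\varepsilon_y$ on $U_y$. Let $\chi_y:\mathbb R^m\to[0,1]$ be smooth, compactly supported in $U_y$, and equal to $1$ near $y$. Choose $\eta_y>0$ with $\eta_y\sup\|\nabla\chi_y\|\le\varepsilon_y$, and set
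$$f(z)=\tfrac12\|z\|^2-\sum_{y\in\mathcal Y}\chi_y(z)\,\eta_y\sin\frac{\langle e_y,z-y\rangle}{\eta_y}.$$
The sum is locally finite. The gradient of the term indexed by $y$ has norm at most $\|e_y\|+\varepsilon_y$ and equals $e_y$ at $y$. If $\mathcal Y$ is finite, the Hessian of $f$ is bounded. ∎

**Lemma 3.** *Let $M_t$ be the least $M$ such that every block is updated at least $N$ times during steps $t,\dots,t+M-1$. There are $C,a>0$ such that $\mathbb P(M_t>k\mid\mathcal F_t)\le Ce^{-ak}$ for all $t$ and $k$. If $s\ge t+M_t$, then each $y_j(s)$ equals $x_j(s')$ for some $s'\in[t,s]$.*

*Proof:* By Assumption 1.3 there is $K_0$ such that, in any window of $K_0$ steps and given any past, the expected fraction of steps that update block $i$ is at least $d_i/2$. The window therefore contains an update of $i$ with conditional probability at least $d_i/2$. The number of windows needed for $N$ updates is stochastically dominated by a sum of $N$ independent geometric variables. A union bound over $i$ proves the first claim. The second follows from Assumption 1.1. ∎

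Below, $C$ denotes constants that may change from line to line. They do not depend on $h$, $K$, $t$, $f$ or $x(0)$.

### Proof of Theorem 1(a)

Let $\kappa=1-\rho R>0$ and let $V(z)=\sum_i\|z_i\|^2/d_i$, the weighted norm used in [12]. Let $Q(t)$ be the sum, over all blocks, of the squared norms of the last $N$ increments of that block before step $t$, or of all its increments if there are fewer. Put $\Lambda(t)=V(x(t))+Q(t)$. These quantities are $\mathcal F_t$-measurable.

*Step 1: bounds over a window.* Assumption 1.1 gives $\|y(t)-x(t)\|^2\le NQ(t)$, so $\|y(t)\|^2\le C\Lambda(t)$. By (4),
$$\|x(t+1)-x(t)\|\le2h\|y(t)\|\le Ch\sqrt{\Lambda(t)} .$$
For $h\le1$ it follows that $Q(t+1)\le Q(t)+Ch^2\Lambda(t)$ and $\Lambda(t+1)\le(1+Ch)\Lambda(t)$. Hence, if $hK\le1$ and $t\le s\le t+K$,
$$\Lambda(s)\le C\Lambda(t),\qquad\|y(s)-x(t)\|\le C\big(\sqrt{Q(t)}+hK\sqrt{\Lambda(t)}\big).\tag{5}$$

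If $M_t\le K$, then $Q(t+K)$ contains only increments made during the window. By Lemma 3, for all large $K$,
$$\mathbb E[Q(t+K)\mid\mathcal F_t]\le\tfrac12Q(t)+Ch^2K\Lambda(t).\tag{6}$$

*Step 2: one update.* Since $x_i(s)=y_i(s)$ for $i\in S_s$,
$$V(x(s+1))-V(x(s))=\sum_i\frac{\mathbf 1_{i\in S_s}}{d_i}\Big(-2h\langle y_i(s),\nabla_if(y(s))\rangle+h^2\|\nabla_if(y(s))\|^2\Big).$$
The expression in parentheses is a function of $w_s$. We may therefore replace $\mathbf 1_{i\in S_s}$ by $p_i(s)$ when taking expectations. Using (4) and the Cauchy–Schwarz inequality, we obtain
$$\mathbb E\big[V(x(s+1))-V(x(s))\big]\le2h\,\mathbb E\,\psi(p(s),y(s))+Ch^2\,\mathbb E\Lambda(s),\tag{7}$$
where
$$\psi(p,z)=\rho\|z\|\Big(\sum_i\frac{p_i^2\|z_i\|^2}{d_i^2}\Big)^{1/2}-\sum_i\frac{p_i}{d_i}\|z_i\|^2 .$$

*Step 3: averaging.* By Definition 3, $\int\psi(p,z)\,d\nu\le-\kappa\|z\|^2$. The function $\psi$ depends on $z$ only through $(\|z_i\|)_i\in\mathbb R^n$ and is homogeneous of degree two in $z$. It also satisfies
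$$|\psi(p,z)-\psi(p,z')|\le C(\|z\|+\|z'\|)\|z-z'\| .\tag{8}$$
Apply Assumption 1.3 on a fine finite net of the unit sphere of $\mathbb R^n$. This lets us fix $K$, independently of $h$ and $f$, so that (6) holds and
$$\mathbb E\Big[\sum_{s=t}^{t+K-1}\psi(p(s),z)\,\Big|\,\mathcal F_t\Big]\le-\frac{\kappa K}2\|z\|^2\quad\text{for all }z\text{ and }t.\tag{9}$$

Sum (7) over the window, and replace $y(s)$ by $x(t)$ using (5) and (8). Then apply (9) with $z=x(t)$ and add (6). The result is
$$\mathbb E\Lambda(t+K)\le\mathbb E\Big[\Lambda(t)-\kappa hK\|x(t)\|^2-\tfrac12Q(t)+ChK\sqrt{\Lambda(t)Q(t)}+Ch^2K^2\Lambda(t)\Big].$$
Now $\|x(t)\|^2\ge\underline d\,V(x(t))$ and $ChK\sqrt{\Lambda Q}\le\frac14Q+C^2h^2K^2\Lambda$. For all sufficiently small $h$ we conclude that
$$\mathbb E\Lambda(t+K)\le\big(1-\tfrac12\kappa\underline d\,hK\big)\,\mathbb E\Lambda(t).$$
The claim follows from $\Lambda(0)=V(x(0))$, the first bound in (5), and $\|x(t)\|^2+\|y(t)\|^2\le C\Lambda(t)$. ∎

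### Proof of Theorem 1(b)

Choose one unit vector in each block and identify their span with $\mathbb R^n$. All points and prescribed gradients below lie in this subspace.

The function $\sigma$ is continuous and depends only on the $|v_i|$. So there are a unit vector $v$ with positive entries and a number $\rho'\in(0,\rho)$ such that $\kappa:=\rho'\sigma(v)-1>0$. Put $u_i=v_i/d_i$ and
$$b_i(p)=\frac{p_iu_i}{\big(\sum_jp_j^2u_j^2\big)^{1/2}} .$$
The unit vector $b(p)$ is nonnegative and continuous on $\{p\in[0,1]^n:\sum_ip_i\ge1\}$. By (2),
$$\int\sum_{i\in S}u_ib_i(p)\,d\nu=\sigma(v).\tag{10}$$

*Step 1: assigning a point to each view.* Let $h\le1/2$. By Assumption 1.2, each possible view $w$ belongs to a single step, so it has a well-defined forecast $p(w)$. We process the views one at a time, in order of their steps, and define $Y(w)\in(0,\infty)^n$ and $e(w)\in[0,\infty)^n$.

If the $j$-th label of $w$ is $\varnothing$, put $Y_j(w)=1$. If it is an earlier view $w'$, put
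$$Y_j(w)=Z_j(w'),\qquad\text{where }Z_j(w'):=(1-h)Y_j(w')+h\,e_j(w').$$
Then choose $e(w)$ so that
$$e_j(w)\ge\rho'\langle v,Y(w)\rangle\,b_j(p(w))\ \text{ for all }j,\qquad\|e(w)\|<\rho\|Y(w)\| .\tag{11}$$
The vectors satisfying (11) form a set with nonempty interior, because $\rho'\langle v,Y(w)\rangle<\rho\|Y(w)\|$. Only finitely many views precede $w$. We can therefore also require, for each $j$, that $Z_j(w)$ differ from $1$ and from every earlier $Z_j(w')$. Then $Y_j(w)$ determines the $j$-th label of $w$, so $w\mapsto Y(w)$ is injective.

Define an auxiliary process by $x(0)=(1,\dots,1)$ and
$$x_i(t+1)=(1-h)x_i(t)+h\,e_i(w_t)\quad\text{for }i\in S_t,$$
with the other coordinates unchanged. By induction its reads are $y(t)=Y(w_t)$. We first show that this process diverges, and then realize it with a function.

*Step 2: growth.* Let $\Phi(t)=\langle u,x(t)\rangle$. Since $x(t)$ and $u$ have positive entries, $\Phi(t)$ is comparable to $\|x(t)\|$. An update multiplies a coordinate by at least $1-h\ge1/2$, so $y(t)\le2^Nx(t)$ coordinatewise. Hence $\|x(t+1)-x(t)\|\le Ch\Phi(t)$.

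If $hK\le1$ and $t\le s\le t+K$, iterating this bound and using Lemma 3 gives
$$\|x(s)-x(t)\|\le ChK\,\Phi(t),\qquad\|y(s)-x(t)\|\le C\big(hK+\mathbf 1_{s<t+M_t}\big)\Phi(t).$$
By (11),
$$\Phi(s+1)-\Phi(s)\ge h\sum_{i\in S_s}u_i\big(\rho'\langle v,y(s)\rangle b_i(p(s))-x_i(s)\big).$$
Summing over the window, and replacing $y(s)$ and $x(s)$ by $x(t)$, yields
$$\Phi(t+K)-\Phi(t)\ge h\sum_{s=t}^{t+K-1}H(S_s,p(s),x(t))-Ch\,(hK^2+M_t)\,\Phi(t),$$
where $H(S,p,z)=\sum_{i\in S}u_i\big(\rho'\langle v,z\rangle b_i(p)-z_i\big)$. By (10), for $z\ge0$,
$$\int H(S,p,z)\,d\nu=\kappa\langle v,z\rangle\ge\kappa\underline d\,\langle u,z\rangle .$$

The function $H$ is linear in $z$, so Assumption 1.3 can be applied to its $n$ coefficients. Also $\mathbb E[M_t\mid\mathcal F_t]\le C$ by Lemma 3. Choose $K$ large and then $h$ small. The ratio $\xi=\Phi(t+K)/\Phi(t)-1$ then satisfies
$$|\xi|\le ChK\le\tfrac12,\qquad\mathbb E[\xi\mid\mathcal F_t]\ge\tfrac12\kappa\underline d\,hK .$$
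Since $\log(1+\xi)\ge\xi-\xi^2$, all sufficiently small $h$ give $\mathbb E[\log(1+\xi)\mid\mathcal F_t]\ge\frac14\kappa\underline d\,hK$. The strong law for bounded martingale differences, applied at $t=0,K,2K,\dots$, now shows that
$$\liminf_{t\to\infty}\frac1t\log\|x(t)\|\ge\tfrac14\kappa\underline d\,h\quad\text{almost surely.}\tag{12}$$

To treat the reads, let $t'=t-\lceil\sqrt t\,\rceil$. By Lemma 3 and the Borel–Cantelli lemma, almost surely $M_{t'}\le t-t'$ for all large $t$. In that case $y(t)\ge(1-h)^{t-t'}x(t')$ coordinatewise. So (12) also holds for $y(t)$.

*Step 3: realization.* By Step 2 there is a deterministic $T_0$ such that the event
$$\mathcal G=\{\|y(t)\|\ge t\text{ for all }t\ge T_0\}$$
has probability at least $1-\delta$. Retain a view $w\in\mathcal W_t$ if $t<T_0$ or $\|Y(w)\|\ge t$. The retained views have distinct nonzero points $Y(w)$, and every bounded set contains finitely many of them. By (11) and Lemma 2, some $f\in C^\infty$ satisfies (4) and has $\nabla f(Y(w))=Y(w)-e(w)$ at every retained view.

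On $\mathcal G$, every view that occurs is retained. By induction, Algorithm 1 applied to $f$ coincides on $\mathcal G$ with the auxiliary process, which proves (b). Retaining instead all views up to a fixed step gives a finite set, and hence the function with a Lipschitz gradient mentioned after Theorem 1. ∎

### Proof of Theorem 2

(a) If every block of a local copy has norm at most $E$, then by (4) the updated block has norm at most $|1-h|E+h\rho\sqrt nE=qE$. By induction, every version has norm at most $E_0:=\max_i\|x_i^i(0)\|$.

Suppose that all versions that are current or in use from time $2Bk$ onward have norm at most $q^kE_0$. Within $B$ time units every block is updated, so from then on the current versions have norm at most $q^{k+1}E_0$. After $B$ further time units, no older version is in use. Induction on $k$ proves the claim.

(b) It suffices to treat scalar blocks, since we can add $\frac12\|\cdot\|^2$ in any remaining coordinates. For $\varepsilon>0$, let $a_i$ be the unit vector proportional to the vector with $i$-th entry $1+\varepsilon$ and all other entries $\varepsilon$. The symmetric matrix with rows $a_i$ has operator norm and row sums equal to
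$$\lambda=\frac{1+n\varepsilon}{\sqrt{1+2\varepsilon+n\varepsilon^2}} .$$
Its diagonal entry $a_{11}$ satisfies
$$a_{11}\lambda=\frac{1+(n+1)\varepsilon+n\varepsilon^2}{1+2\varepsilon+n\varepsilon^2}>1 .$$
Since $\rho\sqrt n>1$, we can choose $\varepsilon$ with $\rho_0:=\lambda/\sqrt n<\rho$. Then choose $\theta\in(0,1)$ with $\theta a_{11}\lambda>1$, and define
$$F(z)=\max_{i\in[n]}\tfrac12\big(\|z\|^2-\theta\langle a_i,z\rangle^2\big).$$
This function is strongly convex, homogeneous of degree two, and invariant under permutations of the coordinates. An index attaining the maximum minimizes $|\langle a_i,z\rangle|$, so it has $|\langle a_i,z\rangle|\le\rho_0\|z\|$. The subdifferential is the convex hull of the active gradients. Therefore $\|g-z\|\le\rho_0\|z\|$ for all $g\in\partial F(z)$.

Let $f(z)=\min_{z'}\{F(z')+\|z-z'\|^2/(2\eta)\}$ be the Moreau envelope. It inherits the homogeneity and symmetry of $F$. We use these standard facts [18]: $f$ is strongly convex, $\nabla f$ is $1/\eta$-Lipschitz, and $g=\nabla f(z)$ lies in $\partial F(z')$ at the proximal point $z'=z-\eta g$. The proximal map is nonexpansive and fixes the origin, so $\|z'\|\le\|z\|$. Consequently $\|g\|\le2\|z\|$ and
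$$\|g-z\|\le\|g-z'\|+\eta\|g\|\le(\rho_0+2\eta)\|z\| .$$
Thus $f$ satisfies (4) for small $\eta$.

Let $z_r=(1,r,\dots,r^{n-1})$. For $r>1$, index $1$ is the only active index at $z_r$, so $F$ is smooth near $z_r$. As $r\downarrow1$, we have $\nabla_1F(z_r)\to1-\theta a_{11}\lambda<0$. Fix $r_0>1$ such that $1-h\nabla_1F(z_{r_0})>r_0^n$. As $\eta\to0$, the proximal point of $z_{r_0}$ tends to $z_{r_0}$, so the same inequality holds for $f$ when $\eta$ is small. Fix such an $\eta$.

For large $r$, we have $1-h\nabla_1f(z_r)\le1+2h\|z_r\|<r^n$. By continuity, some $r>r_0$ satisfies
$$1-h\nabla_1f(z_r)=r^n .$$
Starting from $x(0)=z_r$, the first update gives $x(1)=(r^n,r,\dots,r^{n-1})$. This is $r$ times a cyclic shift of $z_r$, with its smallest entry in position $2$. By symmetry and homogeneity, each later cyclic update has the same effect. Hence $\|x(t)\|=r^t\|x(0)\|$. ∎

### Proof of Theorem 3

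The two hypotheses are $\rho<\sqrt{k/n}$ and $\rho>\sqrt{k/n}$, respectively.

(a) Let $I_1,\dots,I_n$ be the cyclic intervals of length $k$ in $[n]$. In round $t$, choose distinct, previously unused points $z^1,\dots,z^n$ within $2^{-t}$ of the current iterate $x$. Query the blocks in $I_l$ at $z^l$, and set
$$x_i^+=x_i-\frac1k\sum_{l:\,i\in I_l}\nabla_if(z^l).$$
Write $\nabla f(z^l)=x-x^*-\varepsilon^l$. By (1), $\|\varepsilon^l\|\le\rho\|x-x^*\|+2^{1-t}$. Each block lies in $k$ intervals, so Jensen's inequality gives $\|x^+-x^*\|^2\le\frac1k\sum_l\|\varepsilon^l\|^2$. Therefore
$$\|x^+-x^*\|\le\sqrt{n/k}\,\big(\rho\|x-x^*\|+2^{1-t}\big),$$
which implies linear convergence.

(b) We use a resisting oracle [19]. Fix $a\in\mathbb R^m$ with $\|a_i\|=1/\sqrt n$ for all $i$, and define
$$G(z)=z-\frac{\|z+a\|-\|z-a\|}{\|z+a\|+\|z-a\|}\,a .$$
The denominator is at least $2$. For either choice $x^*\in\{a,-a\}$ and every block $i$,
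$$\|G_i(z)-(z-x^*)_i\|=\frac{2\|z-x^*\|\,\|a_i\|}{\|z+a\|+\|z-a\|}\le\frac{\|z-x^*\|}{\sqrt n}.\tag{13}$$
Run the method for $T$ queries, answering each query $(i,z)$ with $G_i(z)$.

Now fix either choice of $x^*$. At each queried point $z\ne x^*$, prescribe a gradient that equals $G_i(z)$ in the queried blocks and $(z-x^*)_i$ in the others. At most $k$ blocks were queried at $z$. By (13), the prescribed gradient differs from $z-x^*$ by at most $\sqrt{k/n}\,\|z-x^*\|<\rho\|z-x^*\|$. A query at $x^*$ itself was answered with $0$, as it must be.

Lemma 2, translated to $x^*$, gives an RC function with a Lipschitz gradient that produces all of these answers. The method thus returns the same point for a function minimized at $a$ and for one minimized at $-a$. That point is at distance at least $1$ from one of the two minimizers. ∎
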